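# Invalid Instruments or Heterogeneous Effects? Testability and Minimax Rates for Overidentifying Restrictions with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

An overidentification test may reject because an instrument is invalid, or merely because effects differ across units. This paper separates the two explanations in a linear instrumental variable model whose coefficients are all unit-specific, independent of the exogenous variables, and arbitrarily dependent on each other. Suppose the instruments have full support, or open support with light-tailed coefficients. Then a valid model with an integrable treatment effect is never observationally equivalent to a model in which a positive fraction of units have direct effects not proportional to their first stage. No moment of order below one suffices.

We also derive minimax rates for Gaussian regressors with an approximately known precision matrix, bounded slopes and sub-Gaussian errors. When the first stage may be weak, the smallest detectable squared violation among constant-coefficient alternatives is of order $n^{-1/2}+s\log p_z/n$ if $s\le p_z^{1/3}$ of the $p_z$ instruments are active. Without sparsity it is $n^{-1/2}+p_z^{1/2}n^{-3/4}$. Against arbitrary unit-specific violations, with a bounded second moment of the treatment effect, the rate is $\log(e+s/\log n)/\log n$. Uniformly consistent tests against such violations therefore exist if and only if $s=n^{o(1)}$.

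JEL classification: C12, C14, C26, C55

Keywords: overidentification test, correlated random coefficients, heteroskedasticity, many instruments, minimax testing.

## 1 Introduction

An instrumental variable (IV) is valid only if it affects the outcome through the treatment alone. With a constant treatment effect, validity makes the reduced-form coefficients proportional to the first-stage coefficients. Overidentification tests examine this proportionality, from Sargan (1958) to the many-instrument tests of Chao et al. (2014) and Kolesár (2018). Fan, Guo and Mei (2022, FGM hereafter) measure its failure by a quadratic functional $Q$. Their test detects $Q$ of order $n^{-1/2}$ in sparse heteroskedastic models with more variables than observations.

None of these tests allows different instruments to move units with different treatment effects. Proportionality then fails even when every instrument is valid, so a rejection is ambiguous (Imbens, 2014). This paper asks whether the data can resolve the ambiguity, and how large a sample is needed.

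We make every coefficient in the model of FGM unit-specific, so that each unit has its own violation $Q_i$. We impose neither monotonicity nor a common first-stage index. The key observation is that random slopes produce heteroskedasticity, which limits how much of a rejection heterogeneity can explain.

**Main Results.** Theorem 1 shows that, under a support condition, the data distinguish $\Pr(Q_i>0)>0$ from every valid model with $\mathbb E|\beta_i|<\infty$. Thus the only undetectable violations are the classical ones, with direct effects proportional to the first stage. The moment order is sharp.

Theorems 2 and 3 give matching upper and lower bounds for Gaussian designs with bounded slopes. Theorem 2 concerns constant-coefficient alternatives. At the sparsity and weakest instrument strength allowed by FGM, their order $n^{-1/2}$ is exactly the boundary at which a rejection can be attributed to invalidity. Without sparsity, attribution breaks down at $p_z\asymp n^{3/2}$, although nonproportionality remains detectable for $p_z=o(n^2)$. Theorem 3 concerns arbitrary unit-specific violations. Its rate is logarithmic, and doubly logarithmic when $\beta_i$ has only a first moment.

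**Contributions.** The closest identification results are those of Masten (2018) and Hoderlein, Holzmann and Meister (2017). They maintain exclusion and show that the joint law of the random coefficients is not identified in general. Masten identifies the law of the treatment coefficient. Proposition A1 below is a form of his argument, which builds on Beran and Millar (1994). To our knowledge, the complete testability of exclusion in this model, its moment threshold, and the minimax rates are new.

**Other Related Literature.** Heckman, Schmierer and Urzua (2010) assume validity and read differences between IV estimates as evidence of heterogeneity. Kitagawa (2015) tests validity jointly with monotonicity for a binary treatment. Gunsilius (2021) proves that a continuous treatment leaves no testable implication without structural restrictions, so some restriction such as linearity is needed. Guo et al. (2026) study testability in additive models with nonconstant effects. Lewbel (2012) uses heteroskedasticity to identify a constant effect.

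We borrow several techniques. The link between random slopes and heteroskedasticity underlies Breusch and Pagan (1979). Adding imaginary noise to remove Gaussian error is due to Stefanski (1989). Polynomial estimators paired with moment-matching lower bounds follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The lower bound $s\log p_z/n$ is the classical one of Ingster, Tsybakov and Verzelen (2010).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2$ for singular values. The symbol $\circ$ is the entrywise product, TV is total variation distance, and $\mathrm i=\sqrt{-1}$. Without a subscript, $\pi$ is the number $3.14\ldots$. Positive constants $c,C$ may change between lines and depend only on the quantities $C_0,\eta,\alpha$ introduced below.

Section 2 presents the model and two tests. Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendix.

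## 2 Methodology

### 2.1 The Model and Problem Formulation

We observe $n$ i.i.d. copies of $(Y_i,D_i,X_i,Z_i)$ satisfying
$$
Y_i=D_i\beta_i+X_i^\top\varphi_i+Z_i^\top\pi_i+e_i,\qquad D_i=X_i^\top\psi_i+Z_i^\top\gamma_i+v_i. \tag{1}
$$
Here $Y_i$ and $D_i$ are scalars, $X_i\in\mathbb R^{p_x}$ contains covariates, and $Z_i\in\mathbb R^{p_z}$ contains $p_z\ge2$ instruments. The vector $\theta_i=(\beta_i,\varphi_i,\pi_i,\psi_i,\gamma_i,e_i,v_i)$ is independent of $W_i=(X_i^\top,Z_i^\top)^\top$. Its components may have any joint law. The model is *valid* if $\pi_i=0$ almost surely.

The reduced form is
$$
V_i:=(Y_i,D_i)^\top=B_iW_i+\varepsilon_i .
$$
Let $M_i$ consist of the last $p_z$ columns of $B_i$. Its rows are $\Gamma_i^\top$ and $\gamma_i^\top$, where $\Gamma_i=\beta_i\gamma_i+\pi_i$. The unit-level versions of the parameters of FGM are
$$
\beta_{R,i}=\frac{\Gamma_i^\top\gamma_i}{\|\gamma_i\|^2},\qquad Q_i=\|\Gamma_i-\beta_{R,i}\gamma_i\|^2=\|\pi_i\|^2(1-R_i^2),
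$$
where $R_i$ is the cosine of the angle between $\pi_i$ and $\gamma_i$. We set $\beta_{R,i}$ and $R_i$ to zero when they are undefined.

If $Q_i=0$ almost surely, a valid model with treatment effect $\beta_{R,i}$ has the same reduced form. The most that any test can detect is therefore $\Pr(Q_i>0)>0$.

Existing tests instead examine the rank of $\mathbb EM_i$. Suppose a valid population is split evenly between $(\beta_i,\gamma_i^\top)=(1,(1,0))$ and $(-1,(0,1))$. Then $\mathbb E\Gamma_i$ and $\mathbb E\gamma_i$ are nonzero and orthogonal, so any consistent test of proportionality rejects.

### 2.2 The Determinant Test

Fix a $p_z\times2$ matrix $U$ and let $A_i=M_iU$. Since the determinant of a $2\times2$ matrix is a quadratic form,
$$
\mathbb E\det A_i=\det\mathbb EA_i+\mathbb E\det(A_i-\mathbb EA_i). \tag{2}
$$
Validity implies $\det A_i=0$, and hence
$$
|\det\mathbb EA_i|\le\tfrac12\,\mathbb E\|A_i-\mathbb EA_i\|_F^2. \tag{3}
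$$
The left side measures nonproportionality. The right side measures the quadratic growth of the conditional variances of $Y_i$ and $D_i$ along the columns of $U$. Nonproportionality beyond this amount cannot be due to heterogeneity.

To test (3), let $\widehat\Omega$ approximate the precision matrix of $W_i$, and let $\widetilde Z_i$ be the last $p_z$ entries of $\widehat\Omega W_i$. The approximation error $\delta_n$ and the sparsity level $s$ are specified in Section 3. Split the sample into halves $I_1$ and $I_2$.

1. Let $\widetilde M$ be the average of $V_i\widetilde Z_i^\top$ over $I_1$. Obtain $\widehat M$ by keeping its $s$ columns of largest norm and setting the others to zero. Choose $U$ with two orthonormal columns whose span contains the rows of $\widehat M$.
2. On $I_2$, put $\zeta_i=U^\top\widetilde Z_i$. Let $\widehat A$ be the average of $V_i\zeta_i^\top$, and let $\widehat H=\frac12\widehat{\mathrm{Cov}}(\|V_i\|^2,\|\zeta_i\|^2)-\|\widehat A\|_F^2$.
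3. For a sufficiently large constant $C_1$, reject when
$$
|\det\widehat A|>\max(\widehat H,0)+C_1\big(n^{-1/2}+\delta_n\|\widehat A\|_F\big). \tag{4}
$$

### 2.3 The Polynomial Test

Violations that average out across units require higher moments. Fix $\alpha\in[1,2]$, the order of the moment of $\beta_i$ that is bounded under the null. Define
$$
\ell_n=\max\Big\{1,\frac{\log n}{\log(e+s/\log n)}\Big\},\qquad
r_\alpha(x)=\begin{cases}x^{1-\alpha},&1<\alpha\le2,\\ 1/\log(ex),&\alpha=1.\end{cases}
$$
Let $c_1\le1/16$ be a small constant. If $c_1\ell_n<1$, the test never rejects. Otherwise let $k$ be the largest power of three not exceeding $c_1\ell_n$.

For odd $m$, let $K_m(u)=T_m(u)^2/(mu^2)$, where $T_m$ is the Chebyshev polynomial of degree $m$. Take $K=K_k$ if $\alpha>1$. If $\alpha=1$, let $K$ be the average of $K_1,K_3,K_9,\dots,K_k$. Write $K(u)=\sum_{j<k}d_ju^{2j}$ and $\overline K(u)=u^{-1}\int_0^uK$.

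For a matrix $M$ with rows $\Gamma^\top,\gamma^\top$ and Gram matrix $G=MM^\top$, define the polynomial
$$
\Phi(M)=\sum_{j<k}d_j\frac{G_{11}G_{22}^j+2jG_{12}^2G_{22}^{j-1}}{2j+1}
=Q\,\overline K(\|\gamma\|)+\beta_R^2\|\gamma\|^2K(\|\gamma\|). \tag{5}
$$
The equality follows from $G_{11}=Q+\beta_R^2\|\gamma\|^2$ and $G_{12}=\beta_R\|\gamma\|^2$. The choice of $K$ keeps the weight on $Q$ away from zero while making the second term small.

We estimate $\mathbb E\Phi(M_i)$ as follows. On $I_1$, select the set $\widehat S$ of the $s$ indices with the largest $\widehat{\mathrm{Cov}}(\|V_i\|^2,\widetilde Z_{ij}^2)$. Divide $I_2$ into disjoint pairs $(i,i')$, and put $w=\widetilde Z_{i,\widehat S}+\mathrm i\widetilde Z_{i',\widehat S}$. Let $\widehat\Phi$ be the average over pairs of
$$
\sum_{j<k}\frac{d_j}{(2j+2)!}\,Y_i^2D_i^{2j}\,\mathrm{Re}\big[(w^\top w)^{j+1}\big]. \tag{6}
$$
No complex conjugate is taken in $w^\top w$. The test rejects when $\widehat\Phi>5r_\alpha(k)$.

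## 3 Theoretical Justifications

The identification result uses only the first of the following assumptions. The rate results use the other two, with a fixed $C_0\ge3$.

**Assumption 1** (Support). For some $x_0$, the support of $W_i$ contains $\{x_0\}\times\mathcal O$. Either $\mathcal O=\mathbb R^{p_z}$, or $\mathcal O$ is a nonempty open set and $\mathbb E\exp\{t(\|B_i\|+\|\varepsilon_i\|)\}<\infty$ for some $t>0$.

**Assumption 2** (Design). $W_i\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $\log p_z\le n^{1/10}$. A nonrandom symmetric matrix $\widehat\Omega$ is available with $\|\widehat\Omega-\Sigma^{-1}\|\le\delta_n\le n^{-1/4}$.

**Assumption 3** (Coefficients). $\|B_i\|\le1$ almost surely, and $(\mathbb E\|\varepsilon_i\|^q)^{1/q}\le C_0\sqrt q$ for all $q\ge1$. The columns of $M_i$ vanish outside an unknown nonrandom set $S$ of size $s$, where $2\le s\le p_z$.

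When $\Sigma^{-1}$ is sufficiently sparse, $\widehat\Omega$ can be computed on a separate subsample by the method of Cai, Liu and Luo (2011). The covariate coefficients need not be sparse. Taking $s=p_z$ removes sparsity altogether.

**Theorem 1.**

*(i) Suppose a valid model satisfies Assumption 1 and $\mathbb E|\beta_i|<\infty$. Then every model (1) with the same distribution of observables has $Q_i=0$ almost surely.*

*(ii) Consider the models satisfying Assumption 1, $\gamma_i\ne0$ almost surely, and $\mathbb E[\|\Gamma_i\|/\|\gamma_i\|]<\infty$. In this class, $\bar\beta=\mathbb E\beta_{R,i}$ and $\bar\kappa=\mathbb E[\sqrt{Q_i}/\|\gamma_i\|]$ are identified. If one also imposes $|R_i|\le r_0<1$, the sharp identified set for $\mathbb E\beta_i$ is the closed interval with endpoints $\bar\beta\pm\bar\kappa r_0/\sqrt{1-r_0^2}$.*

*(iii) For every distribution of $W_i$, there are two observationally equivalent models with bounded reduced-form coefficients such that one has $Q_i>0$ almost surely, while the other is valid and has $\mathbb E|\beta_i|^q<\infty$ for all $0<q<1$.*

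Part (ii) converts the size of the violation into a bound on the average treatment effect. Its restriction on $R_i$ is the unit-level version of the relatedness condition of FGM.

We turn to rates. The *risk* of a test is its largest type I error over a class $\mathcal H_0$ plus its largest type II error over a class $\mathcal H_1(\rho)$. The latter is zero if the class is empty. A test *attains the minimax rate* $\rho_n$ if, for each $\eta\in(0,1)$, there are constants $c,C$ and tuning constants such that, for all large $n$:

- its risk is at most $\eta$ whenever $\rho\ge C\rho_n$;
- every test has risk at least $1-\eta$ whenever $\rho\le c\min(1,\rho_n)$ and $\Sigma=\widehat\Omega=I$.

**Theorem 2.** *Impose Assumptions 2 and 3, and let $0<\mu\le1/4$. Let $\mathcal H_0$ contain all valid models. Let $\mathcal H_1(\rho)$ contain the models with nonrandom $M_i$ for which $\|\gamma\|^2\ge\mu$, $\|\Gamma\|\le2\|\gamma\|$ and $Q\ge\rho$. The determinant test attains the following minimax rates.*

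*(i) If $s\le p_z^{1/3}$, the rate is*
$$
\rho_n=\frac{s\log p_z}{n}+\min\Big\{\frac1{n\mu},\frac1{\sqrt n}\Big\},
$$
*provided $\delta_n^2\le\rho_n$. This proviso is automatic when $\mu\le n^{-1/2}$.*

*(ii) If $s=p_z$ and $\mu\le n^{-1/2}$, the rate is*
$$
\rho_n=n^{-1/2}+p_z^{1/2}n^{-3/4}.
$$

*Both lower bounds persist when the null is restricted to $|\beta_i|\le1$.*

**Theorem 3.** *Impose Assumptions 2 and 3, and let $\alpha\in[1,2]$. Let $\mathcal H_0$ contain the valid models with $\mathbb E|\beta_i|^\alpha\le1$. Let $\mathcal H_1(\rho)$ contain all models with $\mathbb EQ_i\ge\rho$. The polynomial test attains the minimax rate*
$$
\rho_n=r_\alpha(\ell_n).
$$
*If the null is restricted to $|\beta_i|\le1$, the lower bound holds with $\ell_n^{-2}$ in place of $\rho_n$. Hence, for either null, the minimax risk tends to zero for every fixed $\rho>0$ and every admissible design if and only if $\log s=o(\log n)$.*

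For a fixed number of active instruments, the rate is $1/\log n$ when $\alpha=2$ and $1/\log\log n$ when $\alpha=1$. Below $\alpha=1$, Theorem 1(iii) shows that even identification fails.

**Comparison to Existing Methods.** FGM require $s\log p=o(\sqrt n)$, with $p=p_x+p_z$, and allow $\|\gamma\|^2\asymp n^{-1/2}$. In that regime Theorem 2(i) gives the rate $n^{-1/2}$. Their order of detection can thus be retained while controlling size under heterogeneity. Their power one at $Q=\Delta/\sqrt n$ for *every* $\Delta>0$ cannot be retained. For small $\Delta$, the proof exhibits such an alternative that is nearly indistinguishable from a valid model.

The cost of heterogeneity is seen by restricting the null to constant coefficients, with $\delta_n=0$. Thresholding $\sigma_2(\widehat M)$ then achieves $s\log p_z/n$, by (A3) below. So heterogeneity costs nothing in rate in the sparse case when $\mu\gtrsim1/(s\log p_z)$.

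Without sparsity, the average of $V_iV_j^\top\widetilde Z_i^\top\widetilde Z_j$ over $i\ne j$ estimates $MM^\top$ with error $O_p(n^{-1/2}+\sqrt{p_z}/n)$. For $n^{3/2}\ll p_z\ll n^2$, a small fixed $Q$ can therefore be detected with probability tending to one. By Theorem 2(ii), no test can uniformly tell whether invalidity or heterogeneity caused it.

## 4 Conclusion

In the linear random coefficient model with continuous instruments, heterogeneous effects with a finite mean do not reduce the set of refutable violations. They change the sample size needed to refute them. The change is modest for sparse constant-coefficient alternatives and severe for unit-specific ones.

Linearity and independence of the coefficients from the regressors are maintained throughout, so a rejection is also evidence against those assumptions. The tests use Gaussian regressors and a known sparsity bound, and their constants are not calibrated for finite samples. We have not determined the dense rate for stronger first stages, or the exact rate in Theorem 3 for bounded treatment effects.

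# Appendix

## A Proofs

Section A.1 states the auxiliary results, Section A.2 proves the theorems, and Section A.3 proves the auxiliary results. We use four standard or elementary facts.

**(F1)** Let $L_A$ be the density of $N(0,I+A)$ with respect to $N(0,I)$. For symmetric $A,A'$ of norm at most $1/2$, Gaussian integration gives $\mathbb E_{N(0,I)}[L_AL_{A'}]=\det(I-AA')^{-1/2}$.

**(F2)** If a polynomial $f$ of degree at most $k$ is bounded by one on $[-1,1]$, its $j$th coefficient is at most $(ek/j)^j\le e^k$ in absolute value. This follows from Bernstein's bound $|f(z)|\le(|z|+\sqrt{1+|z|^2})^k\le e^{k|z|}$ and Cauchy's estimate at radius $j/k$.

**(F3)** Let $B$ be symmetric. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that, for standard Gaussian $g$, the $L^q$ norm of $g^\top Bg-\mathrm{tr}B$ is at most $C(\sqrt q\|B\|_F+q\|B\|)$. For independent uniform signs $\xi$ and $\|B\|_F\le c$, it also implies
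$$
\mathbb E\exp(v^\top\xi+\xi^\top B\xi)\le\exp(\mathrm{tr}B+C\|v\|^2+C\|B\|_F^2).
$$

**(F4)** The function $\Psi(x)=x\log(e+s/x)$ is increasing. Put $\lambda=\log(e+s/\log n)$ and $\ell=\log n/\lambda$. For $0<a\le1\le b$,
$$
\Psi(a\ell)\le a\{2+\log(1/a)\}\log n,\qquad \Psi(b\ell)\ge\frac{b\log n}{1+\log b}.
$$
These follow from $e+s/(a\ell)\le e^\lambda\lambda/a$ and $\lambda\le\log b+\log\{e+s/(b\ell)\}$.

### A.1 Preliminary Propositions

**Proposition A1.** *If two models are observationally equivalent and one satisfies Assumption 1, then $M_iz$ has the same law in both for every $z\in\mathbb R^{p_z}$.*

**Proposition A2.** *Under Assumptions 2 and 3, the matrix $M_i^*=\mathbb E[V_i\widetilde Z_i^\top\mid\theta_i]$ satisfies $\|M_i^*-M_i\|\le C_0\delta_n$. Let $U$ be a nonrandom matrix with $p_z$ rows, and put $w=U^\top(\widetilde Z_1+\mathrm i\widetilde Z_2)$. For $t\in\mathbb R^2$ and integers $m\ge1$,*
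$$
\mathbb E\big[(t^\top V_1)^{2m}(w^\top w)^m\mid\theta_1\big]=(2m)!\,\|t^\top M_1^*U\|^{2m}. \tag{A1}
$$
*In particular, $\mathrm{Cov}(\|V_1\|^2,\|U^\top\widetilde Z_1\|^2)=2\,\mathbb E\|M_1^*U\|_F^2$.*

**Proposition A3.** *We have $\sum_j|d_j|\le C^k$. For $u\in[0,1]$, we have $K(u)\ge0$, $u^\alpha K(u)\le4r_\alpha(k)$ and $\overline K(u)\ge2/5$.*

**Proposition A4.** *Let $\nu_0,\nu_1$ be laws of a $2\times2$ matrix $N$ with $\|N\|\le1/8$. Suppose they give the same value to $\mathbb E(t^\top Nz)^j$ for all $t,z\in\mathbb R^2$ and all $j\le k$, where $k\ge1$. Draw $N$ from $\nu_b$ and, independently, a uniform $s\times2$ matrix $U$ with orthonormal columns. Set $M=NU^\top$ and $\varepsilon\mid M\sim N(0,I-MM^\top)$. Let $P_b$ be the law of $(MZ+\varepsilon,Z)$ for an independent $Z\sim N(0,I_s)$. Then*
$$
\mathrm{TV}(P_0,P_1)\le e^{-\Psi(k)/4}.
$$

For the last proposition, let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $0<b\le1/4$. Draw one $2\times p_z$ matrix $F$ with i.i.d. $N(0,1/p_z)$ entries, and i.i.d. uniform signs $\xi_i$. Generate $V_i=M_iZ_i+\varepsilon_i$, with $Z_i\sim N(0,I)$, from either
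$$
\begin{aligned}
&M_i=bF, &&\varepsilon_i\sim N(0,I),\qquad\text{or}\\
&M_i=b(I+\xi_iJ)F, &&\varepsilon_i\mid\xi_i\sim N\big(0,(1+b^2)I-b^2(I+\xi_iJ)^2\big).
\end{aligned}\tag{A2}
$$
The second model is valid, with $\beta_i=\xi_i$.

**Proposition A5.** *Suppose $p_z\ge\sqrt n$ and $\tau:=b^4n^{3/2}/p_z\le c$. After averaging over $F$, the two laws of the sample in (A2) are within total variation $C\sqrt\tau+o(1)$.*

### A.2 Proofs of Theorems in Section 3

#### A.2.1 Proof of Theorem 1

Let $g\sim N(0,I_{p_z})$ be independent of $\theta_i$. By Proposition A1, the law of $(\Gamma_i^\top g,\gamma_i^\top g)$ is identified. Given $\theta_i$, we can write
$$
\Gamma_i^\top g=\beta_{R,i}\,\gamma_i^\top g+\sqrt{Q_i}\,g_0,
$$
where $g_0$ is standard normal and independent of $\gamma_i^\top g$.

*(i)* Consider the identified function
$$
f(h)=h^{-1}\Pr\big(|\Gamma_i^\top g|>1,\ |\gamma_i^\top g|\le h\big),\qquad 0<h\le1.
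$$
In the valid model, $f(h)\le h^{-1}\Pr(|\beta_i|>1/h)\to0$ as $h\to0$.

In any model, $\Pr(|\gamma_i^\top g|\le h\mid\theta_i)\ge ch/(1+\|\gamma_i\|)$. Also, shifting a centered normal variable cannot reduce its probability of lying outside $[-1,1]$. Hence, for every $h$,
$$
f(h)\ge c\,\mathbb E\left[\frac{\Pr(\sqrt{Q_i}|g_0|>1\mid\theta_i)}{1+\|\gamma_i\|}\right].
$$
The right side must therefore vanish, which forces $Q_i=0$ almost surely.

*(ii)* Put $\kappa_i=\sqrt{Q_i}/\|\gamma_i\|$. Given $\theta_i$, the ratio $\Gamma_i^\top g/\gamma_i^\top g$ is Cauchy with location $\beta_{R,i}$ and scale $\kappa_i$. Its characteristic function at $t\ge0$ is $\mathbb E\exp\{t(\mathrm i\beta_{R,i}-\kappa_i)\}$. Since $|\mathrm i\beta_{R,i}-\kappa_i|=\|\Gamma_i\|/\|\gamma_i\|$ is integrable, the right derivative at zero is $\mathrm i\bar\beta-\bar\kappa$. This identifies both parameters.

The component of $\pi_i$ along $\gamma_i$ is $(\beta_{R,i}-\beta_i)\gamma_i$. Thus $|R_i|\le r_0$ is equivalent to
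$$
|\beta_i-\beta_{R,i}|\le\kappa_ir_0/\sqrt{1-r_0^2}.
$$
Taking expectations gives the interval. Every point of it is attained by $\beta_i=\beta_{R,i}+t\kappa_i$ for some $|t|\le r_0/\sqrt{1-r_0^2}$, with $\pi_i,\varphi_i,e_i$ chosen to preserve the reduced form.

*(iii)* Let $a(\vartheta)=(\sin\vartheta,\cos\vartheta)^\top$, and let $O(\vartheta)$ be rotation through $\vartheta$. For independent uniform angles $\vartheta,\omega$, define
$$
N^0=a(\vartheta)a(\omega)^\top,\qquad N^1=\cos(\omega)\,O(\vartheta).
$$
For every $z\in\mathbb R^2$, both $N^0z$ and $N^1z$ have the law of $\|z\|\cos(\omega)a(\vartheta)$. Use these matrices as the coefficients of the first two instruments, and set all other reduced-form coefficients and errors to zero. The two models are observationally equivalent. The first is valid with $\beta_i=\tan\vartheta$, which is standard Cauchy. The second has orthogonal rows and $Q_i=\cos^2\omega>0$ almost surely. ∎

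#### A.2.2 Proof of Theorem 2

Under Assumptions 2 and 3, $\|V_i\|$ and all unit linear combinations of $\widetilde Z_i$ have sub-Gaussian norms at most $C$.

**Step I. Size.** Condition on $I_1$. Put $A_i=M_i^*U$, $\bar A=\mathbb EA_i$ and $H=\mathbb E\|A_i-\bar A\|_F^2$. By Proposition A2 and Chebyshev's inequality, with probability at least $1-\eta/4$,
$$
\|\widehat A-\bar A\|_F+|\det\widehat A-\det\bar A|+|\widehat H-H|\le Cn^{-1/2}.
$$
Under the null, $\sigma_2(A_i)\le C_0\delta_n$, so $|\det A_i|\le C_0\delta_n\|A_i\|_F$. Identity (2) then gives
$$
|\det\bar A|\le\tfrac12H+C_0\delta_n\big(\|\bar A\|_F+\sqrt H\big)\le H+C_0\delta_n\|\bar A\|_F+C\delta_n^2 .
$$
Since $\delta_n^2\le n^{-1/2}$, the test does not reject on this event when $C_1$ is large.

**Step II. Power.** Under the alternative, $M_i=M$ and so $H\le C\delta_n^2$. On the event of Step I, the test rejects if, for a large constant $C_2$,
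$$
\sigma_1(\bar A)\sigma_2(\bar A)\ge C_2n^{-1/2}\quad\text{and}\quad\sigma_2(\bar A)\ge C_2\delta_n .
$$
We verify these two conditions. Note that $\sigma_1(M)\sigma_2(M)=\|\gamma\|\sqrt Q$ and $\sigma_1(M)^2\le5\|\gamma\|^2$. Therefore $\sigma_2(M)^2\ge Q/5$. Write $\bar M=\mathbb EM_i^*$ and $\Delta=\widetilde M-\bar M$.

*Sparse case.* By Bernstein's inequality, every column of $\Delta$ has norm at most $C\sqrt{\log p_z/n}$, with probability at least $1-\eta/4$. Let $T$ be the union of $S$ and the selected columns, and let $\widetilde M_T$ retain only those columns. The matrix $\widehat M$ is a best $s$-column approximation to $\widetilde M_T$. Hence
$$
\|\widehat M-M\|_F\le2\|\widetilde M_T-M\|_F\le C\big(\sqrt{s\log p_z/n}+\delta_n\big). \tag{A3}
$$
Also $MUU^\top=M-(M-\widehat M)(I-UU^\top)$. When $\rho/\rho_n$ is large, Weyl's inequality gives $\sigma_j(\bar A)\ge\sigma_j(M)/2$ for $j=1,2$. The second condition follows from $\delta_n^2\le\rho_n$. The first follows from $\|\gamma\|^2Q\ge\rho\max(\mu,\rho/4)$.

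*Dense case.* Now $\widehat M=\widetilde M$. Let $P$ project onto the row space of $\bar M$. Markov's inequality gives $\|\Delta P\|_F\le Cn^{-1/2}$ and $\|\Delta\|_F\le C\sqrt{p_z/n}$, with probability at least $1-\eta/4$.

For a unit vector $t$, put $m=\bar M^\top t$. Then $\|m\|^2\ge\rho/20$ when $\rho/\rho_n$ is large. Since $\widetilde M^\top t$ lies in the span of $U$,
$$
\|t^\top\bar A\|=\|U^\top m\|\ge\frac{m^\top\widetilde M^\top t}{\|\widetilde M^\top t\|}\ge\frac{\|m\|^2/2}{\|m\|+C\sqrt{p_z/n}}.
$$
This exceeds $C_2n^{-1/4}$ when $\rho/\rho_n$ is large. Thus $\sigma_2(\bar A)\ge C_2n^{-1/4}$, which implies both conditions.

**Step III. The lower bound $\min\{1/(n\mu),n^{-1/2}\}$.** In all lower bounds, $\Sigma=I$ and unused regressors have zero coefficients. We use the fact that the risk is at least one minus the total variation between any mixture of nulls and any mixture of alternatives.

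Put $a=\sqrt\rho$ and $b=\sqrt{\max(\mu,\rho)}$, with $\rho\le1/4$. The alternative has $M=\mathrm{diag}(a,b)$ on two instruments and errors $N(0,I)$. The null has
$$
M_i=M+\xi_i\sqrt{ab}\,J,\qquad\varepsilon_i\sim N(0,(1-ab)I).
$$
It is valid with $\beta_i=\xi_i\sqrt{a/b}$, and $\|M_i\|=a+b\le1$.

Under the alternative, $(V_i-MZ_i,Z_{i1},Z_{i2})$ is $N(0,I_4)$. Under the null it is an equal mixture of $N(0,I_4\pm A)$, where $A^2=abI_4$. By (F1), for one observation,
$$
1+\chi^2=\tfrac12\{(1-ab)^{-2}+(1+ab)^{-2}\}\le1+4a^2b^2.
$$
For the whole sample, $\chi^2\le\exp\{4n\rho\max(\mu,\rho)\}-1$. This is as small as desired when $\rho\le c\min\{1/(n\mu),n^{-1/2}\}$.

**Step IV. The lower bound $s\log p_z/n$.** In both hypotheses, let $D_i$ be $Z_{i1}/2$ plus independent standard normal noise. Under the null, $Y_i$ is an independent standard normal. Under the alternative, $Y_i=Z_i^\top\Gamma+N(0,1-\rho)$. Here $\Gamma$ has $s-1$ entries equal to $\sqrt{\rho/(s-1)}$, placed uniformly outside the first coordinate.

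For independent draws $\Gamma,\Gamma'$, (F1) gives
$$
1+\chi^2=\mathbb E(1-\Gamma^\top\Gamma')^{-n}\le\mathbb Ee^{2n\Gamma^\top\Gamma'}\le\exp\Big\{\frac{(s-1)^2}{p_z-1}\big(e^{2n\rho/(s-1)}-1\big)\Big\}.
$$
The last step bounds the hypergeometric moment generating function by the binomial one. If $s\le p_z^{1/3}$ and $\rho\le c\min(1,s\log p_z/n)$, the exponent is at most $p_z^{-1/3}(p_z^{4c}-1)$. This tends to zero with $c$, uniformly in $p_z$. Together with Step III, it proves (i).

**Step V. The dense lower bound.** Take $b^4=c'\min(1,p_zn^{-3/2})$ with $c'$ small. If $b^2/2<n^{-1/2}$, then $\rho_n\le Cn^{-1/2}$ for large $n$, and Step III suffices.

Otherwise $p_z\ge\sqrt n$, and we use (A2). Since $FF^\top\to I_2$ in probability, the first model belongs to $\mathcal H_1(b^2/2)$ and the second to $\mathcal H_0$, with probability tending to one. Moreover $b^2/2\ge c\min(1,\rho_n)$. Proposition A5 completes the proof. ∎

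#### A.2.3 Proof of Theorem 3

If $c_1\ell_n<1$, then $\rho_n$ is bounded below. The upper bound is then trivial, because $Q_i\le1$. In Steps I–III we assume $c_1\ell_n\ge1$, which implies $s\le n^{1/8}$ for large $n$.

**Step I. The population statistic.** Under the null, $|\beta_i|\|\gamma_i\|=\|\Gamma_i\|\le1$. By (5) and Proposition A3,
$$
\mathbb E\Phi(M_i)\le\mathbb E\big[|\beta_i|^\alpha\|\gamma_i\|^\alpha K(\|\gamma_i\|)\big]\le4r_\alpha(k).
$$
In every model, $\mathbb E\Phi(M_i)\ge\frac25\mathbb EQ_i$. This is at least $6r_\alpha(k)$ once $\mathbb EQ_i\ge15r_\alpha(k)$. Since $1/\log n\le r_\alpha(k)\le C\rho_n$, it suffices to estimate $\mathbb E\Phi(M_i)$ with error $o_p(1/\log n)$, uniformly over the models.

**Step II. Screening.** Let $m_j$ be the expected squared norm of column $j$ of $M_i^*$. By Proposition A2, $2m_j=\mathrm{Cov}(\|V_i\|^2,\widetilde Z_{ij}^2)$.

Each summand in the corresponding sample moments has $L^q$ norm at most $Cq^2$. The Marcinkiewicz–Zygmund inequality bounds the $L^q$ error of each sample mean by $Cq^{5/2}/\sqrt n$. Take $q=\log(np_z)$ and apply Markov's inequality with a union bound. All the covariances are then estimated within $Cn^{-1/4}$, with probability at least $1-3/n$. On this event,
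$$
\sum_{j\notin\widehat S}m_j\le\sum_{j\notin S}m_j+Csn^{-1/4}\le Cn^{-1/8}.
$$
Condition on such a first half. Let $M_i^\circ$ be $M_i^*$ with the columns outside $\widehat S$ set to zero. Then $\mathbb E\|M_i^\circ-M_i\|_F\le Cn^{-1/16}$.

**Step III. Bias and variance.** Compare the coefficients of $t_1^2t_2^{2m-2}$ in (A1), with $m=j+1$. This shows that (6) has expectation $\mathbb E\Phi(M_i^\circ)$. By Proposition A3, $\Phi$ is $C^k$-Lipschitz on matrices of norm at most two. The bias is therefore at most $C^kn^{-1/16}$.

The $L^4$ norm of $Y_i^2D_i^{2m-2}$ is at most $(Cm)^m$. The real and imaginary parts of $w^\top w$ are centered Gaussian quadratic forms of rank at most $2s$ and bounded operator norm. By (F3), the $L^4$ norm of $(w^\top w)^m$ is at most $C^m(\sqrt{sm}+m)^m$.

Since $(2m)!\ge(2m/e)^{2m}$, the $L^2$ norm of (6) is at most $C^k(1+s/k)^{k/2}\le e^{C\Psi(k)}$. By (F4), a small $c_1$ makes both this bound and $C^k$ at most $n^{1/32}$. Thus $\widehat\Phi-\mathbb E\Phi(M_i)=O_p(n^{-1/32})$, which proves the upper bound.

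**Step IV. The lower bound.** From now on let $k=\lceil C\ell_n\rceil$, with $C$ so large that $\Psi(k)\ge8\log n$; see (F4). Two laws satisfying the hypothesis of Proposition A4 then give samples of size $n$ within total variation $1/n$.

Take $N^0,N^1$ from the proof of Theorem 1(iii), and let $\nu_1$ be the law of $N^1/8$. Let $m$ be the smallest multiple of four exceeding $k$. Let $\nu_0$ be the law of $N^0/8$ when $\vartheta$ is instead uniform on the grid
$$
\{(2l+1)\pi/m:\ 0\le l<m\}.
$$
This grid integrates trigonometric polynomials of degree at most $k$ exactly. Since $(t^\top N^0z)^j$ is such a polynomial in $\vartheta$ for $j\le k$, Proposition A4 applies.

Units drawn from $\nu_0$ are valid with $\beta_i=\tan\vartheta$. The distances from the grid to the poles of the tangent are odd multiples of $\pi/m$. Hence
$$
\mathbb E|\tan\vartheta|^\alpha\le\frac4m\sum_{0\le l<m/4}\Big(\frac m{(2l+1)\pi}\Big)^\alpha\le\frac C{r_\alpha(k)}.
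$$
Units drawn from $\nu_1$ have $\mathbb EQ_i=1/128$.

In each hypothesis, give these units population share $c\,r_\alpha(k)$. Give the remaining units a common valid law with $\beta_i=0$ that satisfies Assumption 3. The null then satisfies $\mathbb E|\beta_i|^\alpha\le1$, and the alternative has $\mathbb EQ_i\ge c\rho_n$. Mixing in a common component does not increase total variation, so the risk is at least $1-1/n$.

**Step V. Bounded treatment effects.** Let $\mathcal C=\{v\in\mathbb R^2:|v_1|\le|v_2|,\ \|v\|\le1/8\}$. Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $\mathcal C$, and let $f_j$ be its homogeneous parts.

For $|y|\le1$, apply (F2) to $x\mapsto f(xy/16,x/16)$. This gives $|f_j(y,1)|\le(16ek/j)^j$. Applying (F2) again, now in $y$, bounds each coefficient of $f_j$ by $(16e^2k/j)^j$. Consequently, for $\|v\|\le1/(8k)$,
$$
|f(v)|\le1+\sum_{j\ge1}(j+1)(2e^2/j)^j\le C.
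$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda_+-\lambda_-$ on $\mathcal C$, of total variation at most $C$, with the same moments up to degree $k$ as $a(\vartheta)/(8k)$ for uniform $\vartheta$. Put $m_+=\lambda_+(\mathcal C)=1+\lambda_-(\mathcal C)$.

Let $\nu_0$ be the law of $v\,a(\omega)^\top$ with $v\sim\lambda_+/m_+$. Let $\nu_1$ give weight $1/m_+$ to the law of $N^1/(8k)$. Its remaining weight goes to $v\,a(\omega)^\top$, with $v$ drawn from normalized $\lambda_-$.

These laws satisfy the hypothesis of Proposition A4. The first is valid with $|\beta_i|\le1$. The second has $\mathbb EQ_i=1/(128k^2m_+)\ge c\ell_n^{-2}$.

Finally, $\ell_n\to\infty$ if and only if $\log s=o(\log n)$. ∎

### A.3 Proofs of Preliminary Propositions

#### A.3.1 Proof of Proposition A1

The characteristic function of $B_iw+\varepsilon_i$ is continuous in $w$. The two models therefore give this vector the same law at every $w$ in the support. Write it as $u_i+M_iz$ when $w=(x_0,z)$.

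If $\mathcal O=\mathbb R^{p_z}$, the claim follows from $(u_i+rM_iz)/r\to M_iz$ as $r\to\infty$.

Otherwise, $u_i+M_iz$ has an exponential moment in both models for each $z\in\mathcal O$. So does $(u_i,M_i)$, which is a linear function of finitely many such vectors. The polynomials $z\mapsto\mathbb E\{t^\top(u_i+M_iz)\}^j$ agree on $\mathcal O$, and hence everywhere. Their parts of degree $j$ are $\mathbb E(t^\top M_iz)^j$. Because exponential moments exist, these determine the law of $M_iz$. ∎

#### A.3.2 Proof of Proposition A2

The matrix $M_i^*$ consists of the last $p_z$ columns of $B_i\Sigma\widehat\Omega=B_i+B_i\Sigma(\widehat\Omega-\Sigma^{-1})$. This gives the first claim.

Given $\theta_1$, the vectors $V_1,\widetilde Z_1,\widetilde Z_2$ are jointly Gaussian. The variances of the real and imaginary parts of $u^\top w$ cancel in the moment generating function, so
$$
\mathbb E\big[e^{t^\top V_1+u^\top w}\mid\theta_1\big]=\mathbb E\big[e^{t^\top V_1}\mid\theta_1\big]\exp(t^\top M_1^*Uu).
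$$
Comparing the terms of degree $2m$ in each of $t$ and $u$ yields
$$
\mathbb E\big[(t^\top V_1)^{2m}(u^\top w)^{2m}\mid\theta_1\big]=(2m)!\,(t^\top M_1^*Uu)^{2m}.
$$
Average over $u\sim N(0,I)$, using $\mathbb E(u^\top x)^{2m}=(2m-1)!!\,(x^\top x)^m$ for complex $x$. This proves (A1). For the covariance formula, take $m=1$, take real parts, and sum over the two coordinate vectors $t$. ∎

#### A.3.3 Proof of Proposition A3

For odd $m$, $|T_m(u)|=|\sin(m\arcsin u)|$. Hence
$$
0\le K_m(u)\le\min\{m,1/(mu^2)\},
$$
and (F2) bounds the coefficients.

For $u\le1/m$, we have $m\arcsin u\le\pi/2$, so $K_m(u)\ge4m/\pi^2$. Therefore $u^{-1}\int_0^uK_m\ge4/\pi^2>2/5$ on $[0,1]$.

If $1<\alpha\le2$, the display gives $u^\alpha K_k(u)\le k^{1-\alpha}$. If $\alpha=1$ and $k=3^L$, it gives
$$
uK(u)\le\frac1{L+1}\sum_{l=0}^L\min\{3^lu,(3^lu)^{-1}\}\le\frac3{L+1}\le\frac4{\log(ek)}.\qquad∎
$$

#### A.3.4 Proof of Proposition A4

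Given $M$, the observation is centered Gaussian with covariance $\begin{pmatrix}I&M\\M^\top&I\end{pmatrix}$. Let $L_b$ be the density of $P_b$ with respect to the standard Gaussian law, and put $\nu=\nu_0-\nu_1$. By (F1),
$$
\|L_0-L_1\|_{L^2}^2=\iint\mathbb E\det(I_2-NON'^\top)^{-1}\,d\nu(N)\,d\nu(N'),
$$
where $O=U^\top U'$ for independent copies $U,U'$.

For a $2\times2$ matrix $T$ with $\|T\|<1$, expand $\det(I-T)^{-1}=\sum_jh_j(T)$ into homogeneous parts. In terms of the eigenvalues, $h_j(T)=\sum_{l=0}^j\lambda_1^l\lambda_2^{j-l}$. Thus $|h_j(T)|\le(j+1)\|T\|^j$.

For a standard complex Gaussian vector $g$, we also have $\det(I-T)^{-1}=\mathbb E\exp(\bar g^\top Tg)$. Hence $h_j(T)=\mathbb E(\bar g^\top Tg)^j/j!$. So $h_j(NON'^\top)$ is an average of functions $(t^\top Nz)^j$ with complex $t,z$. The hypothesis is a polynomial identity in $(t,z)$ and extends to complex values. All terms with $j\le k$ therefore integrate to zero.

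Each entry of $O$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^s$. Its $L^j$ norm is at most $\sqrt{j/s}$ for $j\ge2$. Consequently,
$$
\mathbb E\|O\|^j\le\min\{1,4\sqrt{j/s}\}^j\le8^je^{-\Psi(j)/2}.
$$
It follows that
$$
\|L_0-L_1\|_{L^2}^2\le4\sum_{j>k}(j+1)8^{-j}e^{-\Psi(j)/2}\le e^{-\Psi(k)/2}.
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

#### A.3.5 Proof of Proposition A5

**Step I. The design.** Write $p=p_z$. Let $Z$ be the $n\times p$ design matrix, and put $G=ZZ^\top/p-I$. With probability tending to one,
$$
\|G\|\le C\Big(\sqrt{\frac np}+\frac np\Big),\quad\max_i(G^2)_{ii}\le\frac{Cn}p,\quad\sum_iG_{ii}^2\le\frac{Cn}p,\quad\max_iG_{ii}\le1. \tag{A4}
$$
The first bound follows from the Gaussian singular value bounds (Vershynin, 2010, Corollary 5.35). The third follows from Chebyshev's inequality, and the fourth from chi-squared tails. For the second, $\sum_{j\ne i}G_{ij}^2$ is distributed as $(1+G_{ii})\chi^2_{n-1}/p$ given $Z_i$.

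Condition on a design satisfying (A4), and let $|G|=(G^2)^{1/2}$. We have $|G|_{ii}^2\le(G^2)_{ii}$ and $|G|\preceq G+2I$. Therefore
$$
\|G\|\max_i|G|_{ii}\le Cn/p. \tag{A5}
$$

**Step II. Integrating out $F$.** Consider the two $n$-vectors $(Y\pm D)/\sqrt2$. In the first model they are independent $N(0,\Theta)$ vectors, where $\Theta=I+b^2ZZ^\top/p\succeq I$.

In the second model, given $\Xi=\mathrm{diag}(\xi)$, they are independent centered Gaussian vectors with covariances $\Theta+b^2(\pm\Xi G\pm G\Xi+\Xi G\Xi)$. Define
$$
A_\xi=b^2\Theta^{-1/2}(\Xi G+G\Xi+\Xi G\Xi)\Theta^{-1/2}.
$$
By (A4) and $p\ge\sqrt n$, we have $\|A_\xi\|^2\le C\tau\le1/4$.

Let $\xi'$ be an independent copy of $\xi$, and let $\lambda_l$ be the eigenvalues of $A_\xi A_{\xi'}$. Apply (F1) to each of the two vectors, and then the Cauchy–Schwarz inequality. This gives
$$
1+\chi^2\le\mathbb E\det(I-A_\xi A_{\xi'})^{-1}\le\mathbb E\exp\Big\{\mathrm{tr}(A_\xi A_{\xi'})+\sum_l|\lambda_l|^2\Big\}. \tag{A6}
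$$

**Step III. The trace.** Put $P=\Theta^{-1/2}A_\xi\Theta^{-1/2}$. Then $\|P\|_F\le3b^2\|G\|_F\le Cb^2n/\sqrt p$, and
$$
\mathrm{tr}(A_\xi A_{\xi'})=v^\top\xi'+\xi'^\top B\xi',\qquad v_i=2b^2(GP)_{ii},\quad B=b^2P\circ G.
$$
By (A4) and the Cauchy–Schwarz inequality, each of $\|v\|$, $\|B\|_F$ and $|\mathrm{tr}B|$ is at most $Cb^2\sqrt{n/p}\,\|P\|_F\le C\tau$. These bounds hold for every $\xi$.

**Step IV. The eigenvalues.** Write $G=\Lambda O\Lambda$, where $\Lambda=|G|^{1/2}$ and $O$ is symmetric and orthogonal. Define
$$
L_\xi=[\Lambda,\ \Xi\Lambda],\qquad\Pi=\begin{pmatrix}0&O\\O&O\end{pmatrix},\qquad N=L_\xi^\top\Theta^{-1}L_{\xi'}.
$$
Then $A_\xi=b^2\Theta^{-1/2}L_\xi\Pi L_\xi^\top\Theta^{-1/2}$. The nonzero $\lambda_l$ are therefore the nonzero eigenvalues of $b^4\Pi N\Pi N^\top$.

Let $N_0$ retain only the upper left block of $N$. Since the upper left block of $\Pi$ is zero, $N_0\Pi N_0^\top=0$. Also $\|N\|\le2\|G\|$. Schur's inequality now gives
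$$
\sum_l|\lambda_l|^2\le b^8\|\Pi N\Pi N^\top\|_F^2\le Cb^8\|G\|^2\|N-N_0\|_F^2 .
$$
The last squared norm is a sum over three blocks. After possibly exchanging $\xi$ and $\xi'$, each term has the form
$$
\|\Lambda T\Xi'\Lambda\|_F^2=\xi'^\top\big\{(T^\top|G|T)\circ|G|\big\}\xi',
$$
where $\|T\|\le1$ and $T$ does not depend on $\xi'$. The matrix in braces is positive semidefinite, with trace at most $n\max_i|G|_{ii}^2$. By (A5), after multiplication by $Cb^8\|G\|^2$ its trace is at most $Cb^8n^3/p^2=C\tau^2$. The same bound then holds for its Frobenius norm.

**Step V. Conclusion.** The exponent in (A6) is bounded by the sum of the term in Step III and the three terms in Step IV. Apply Hölder's inequality with four equal exponents. Then apply (F3) to each factor, conditionally on the other sign vector. For small $\tau$, we obtain $1+\chi^2\le e^{C\tau}$.

The conditional total variation is thus at most $C\sqrt\tau$. The design has the same law in both models and satisfies (A4) with probability $1-o(1)$, which proves the claim. ∎
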